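# Avalanches and the dynamical threshold of RandomWalkSAT on random XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semerjian and Monasson predicted that the resolution time of RandomWalkSAT on random instances passes from linear to exponential at a critical ratio of clauses per variable, smaller than the clustering ratio. This prediction is studied here for random $K$-XORSAT at fixed $K$. For every $K\ge3$, the resolution time is shown to be exponential if the avalanche caused by flipping one variable of a solution can survive on the limiting random tree, and subexponential otherwise. The exponential phase begins strictly below the clustering ratio. For every sufficiently large fixed $K$, the transition takes place at a single ratio $\alpha_d(K)$: the time is linear below $\alpha_d$ and exponential above it. Moreover $K\alpha_d(K)\to1$ as $K\to\infty$. The proofs rest on the linearity modulo 2 of the evolution operator.

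## I. Introduction

Local search procedures are easy to define and hard to analyse. They return to the same constraints again and again, so the randomness of the instance is soon used up. Many of them do not obey detailed balance with respect to any useful measure, and equilibrium calculations then say little about their running time.

The simplest example is RandomWalkSAT [1,2], which flips a random variable of a random violated clause until none is left. Semerjian and Monasson [3], and Barthel, Hartmann and Weigt [4], studied it on random SAT and XORSAT instances through approximations and simulations. Three predictions emerged.

1. If the search does not relax to a solution, it is trapped in a metastable state for an exponentially long time.
2. Trapping sets in before the solutions split into clusters.
3. One critical ratio separates the linear regime from the exponential one.

These are statements about a fixed clause length $K$. The approximation of [3] is expected to become exact only as $K\to\infty$, so justifying it would not settle them.

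In this paper we work at fixed $K$, on the XORSAT problem. We prove a precise form of the first prediction, and the second one, for every $K\ge3$. We prove the third for every large enough $K$. The starting point is the operator description of the dynamics in [3], together with the analogy with the contact process mentioned there. For XORSAT, once the random clocks are fixed, the evolution of the set of violated clauses is linear modulo 2. Every run is therefore a superposition of elementary avalanches.

Section II gives definitions, earlier results and the two theorems. Section III proves the dichotomy between exponential and subexponential times. Section IV establishes the sharp threshold, using estimates derived in the Appendices. Section V lists what remains open.

## II. Definitions, known results and statements

### A. The random XORSAT problem and the algorithm

An instance has $N$ Boolean variables and $M=\lfloor\alpha N\rfloor$ independent clauses, with $\alpha>0$. Each clause picks a uniform set of $K\ge3$ variables and requires their sum modulo 2 to equal a uniform random bit. The clustering ratio is
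$$\alpha_s=\frac1K\min_{0<x<1}\frac{-\ln(1-x)}{x^{K-1}},\tag{1}$$
which is about $0.818$ for $K=3$. Below $\alpha_s$ the instance is satisfiable and its solutions form a single cluster [5,6].

RandomWalkSAT starts from a uniform assignment. At each step it picks a violated clause uniformly and flips one of its $K$ variables, chosen uniformly. Let $T_{res}\le\infty$ be the number of flips until all clauses are satisfied. We write *whp* for "with probability tending to one as $N\to\infty$, at fixed $K$ and $\alpha$". The probability is over both the instance and the run.

### B. Known results

For XORSAT, the approximation of [3] gives $\alpha_d=1/K$. We know of no published proof of an exponential lower bound below $\alpha_s$ in this ensemble. Nor do we know of a proof of a sharp threshold for this algorithm at any fixed $K\ge3$, on either XORSAT or SAT.

On random SAT, the time is linear for $\alpha<1$ when $K=2$ [7], and for $\alpha<1.63$ when $K=3$ [8]. For large $K$ it is linear for $\alpha\le2^K/(25K)$ [9], and exponential for $\alpha\ge C\,2^K\ln^2K/K$ [10].

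More is known about the contact process. On random regular graphs, its lifetime becomes exponential at the survival threshold of the infinite tree [11]. The same holds for the configuration model, by work of Nam, Nguyen and Sly [13] and of Jahnel, Lüchtrath and Mönch [14], following [12]. These proofs use monotonicity in the initial state and in the infection rate. RandomWalkSAT on XORSAT is instead a cancellative system in the sense of [15]. Two violations can annihilate, and no monotone coupling is available, either in the initial state or in $\alpha$.

### C. Avalanches and main results

Put $c=K\alpha$ and $p=1/K$. Let $\partial i$ be the set of clauses containing the variable $i$; its size is the degree of $i$. A *state* $\eta$ is the set of violated clauses, viewed as a vector over $\mathbb F_2$. Write $e_a$ for the state $\{a\}$ and $h_i$ for the state $\partial i$.

Give each pair $(a,i)$ with $i\in a$ an independent Poisson clock of rate $p$. When it rings, apply
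$$\eta\longmapsto\eta+\eta(a)\,h_i .\tag{2}$$
If $a$ was violated, we say that $a$ *fires* $i$. The successive firings are the steps of RandomWalkSAT. The initial state $\eta_0$ is uniform and independent of the hypergraph of the instance.

Let $\mathcal T$ be the random tree rooted at a variable $o$ in which every variable has a Poisson($c$) number of child clauses, and every clause has $K-1$ child variables. Let $\mathcal T_x$ be the subtree below the variable $x$, and $|x|$ the depth of $x$, counted in variables.

The *avalanche* of $\mathcal T$ is the process (2) started from $h_o$. It describes what follows when one variable of a solution is flipped. It *survives* if it never reaches the state $0$. A firing of $o$ is called a *return*. Define
$$\mathcal S_K=\{\alpha>0:\ \text{the avalanche survives with positive probability}\}.$$

**Theorem 1.** *Let $K\ge3$.*

*(a) If $\alpha\in\mathcal S_K$, there is $\zeta>0$ such that whp at least $\zeta N$ clauses are violated throughout the first $e^{\zeta N}$ flips. In particular $T_{res}\ge e^{\zeta N}$ whp.*

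*(b) If $\alpha\notin\mathcal S_K$, then for every $\zeta>0$, $T_{res}\le e^{\zeta N}$ whp.*

*(c) The set $\mathcal S_K$ is open and contains $[\alpha_s,\infty)$. Hence it contains $(\alpha_s-\delta,\infty)$ for some $\delta=\delta(K)>0$. For $K\ge5$ it contains $[2/K,\infty)$.*

**Theorem 2.** *There is $K_0$ such that, for every $K\ge K_0$, $\mathcal S_K=(\alpha_d,\infty)$ for some $\alpha_d=\alpha_d(K)$. Furthermore:*

*(a) for $\alpha<\alpha_d$, $T_{res}/N$ converges in probability to a finite constant $\tau_{res}(\alpha)$;*

*(b) for $\alpha>\alpha_d$, $T_{res}\ge e^{\zeta N}$ whp, for some $\zeta=\zeta(K,\alpha)>0$;*

*(c) $K\alpha_d(K)\to1$ as $K\to\infty$.*

## III. Metastability for every $K\ge3$

### A. The evolution operator

The map (2) is linear. Hence $\eta_t=W_{s,t}\,\eta_s$, where the matrix $W_{s,t}$ depends only on the clocks in $(s,t]$. We write $W_t=W_{0,t}$.

A *path* stays on a clause $a$ until the next ring $(a,i)$ of that clause, and then jumps to some other clause of $\partial i$. The entry $(W_te_a)(b)$ is the parity of the number of paths from $a$ at time $0$ to $b$ at time $t$.

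To travel a distance $n$ on a tree, a path needs $n$ prescribed clocks to ring in order. On $\mathcal T$, the mean number of such sequences within time $t$, leaving from or arriving at the root, is at most $(ct)^n/n!$ in each direction. Thus in finite time each clause influences, and is influenced by, finitely many others. We call this property *locality*.

### B. Three properties of random instances

**(P1) Local convergence.** Seen from a uniform variable, the instance converges locally in probability to $\mathcal T$, and this remains true with the clocks attached. The limiting frequency of each finite neighbourhood is continuous in $\alpha$. The tree $\mathcal T$ obeys the mass transport principle [17].

**(P2) Small sets are sparse.** For each $\delta>0$ there is $\varepsilon>0$, locally uniform in $\alpha$, such that whp every set $U$ of at most $\varepsilon N$ clauses involves at least $(K-1-\delta)|U|$ variables. Indeed, the mean number of exceptions of size $u$ is at most $[C(u/N)^\delta]^u$. We use two consequences.

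- With $\delta=0.1$, at least $(K-2.2)|U|$ variables occur exactly once in $U$.
- $U$ becomes a forest after deleting $2\delta|U|+o(N)$ clauses.

For the second, consider the components of $U$ that contain cycles. Their total cycle rank is at most $\delta|U|$ plus their number. At most $\delta|U|$ of them have more than $1/\delta$ clauses. The others contain short cycles, and there are $o(N)$ of them.

**(P3) Large sets spread.** Suppose $\mathcal T$ is infinite with probability $\vartheta>0$. For each small $\varepsilon>0$ there is $R$, locally uniform in $\alpha$, with the following property. Whp, every set of $\varepsilon N$ variables in the giant component is within distance $R$ of all but $\varepsilon N$ of its variables.

This follows by the argument of [19]. The giant has $(\vartheta+o(1))N$ variables, $\vartheta$ is continuous in $\alpha$, and a deficit of order $N$ has exponentially small probability [18]. If (P3) fails, one of the first $R$ layers of clauses around the set has at most $M/R$ elements. Deleting it leaves no component larger than $(\vartheta-\varepsilon/2)N$. There are only $e^{o_R(1)N}$ choices for the deleted clauses, so a union bound excludes this for large $R$.

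### C. The subexponential phase

**Lemma 3.** *Let $\alpha\notin\mathcal S_K$. For each small $\delta>0$ there is $t$ such that whp the set $U=\{a:W_te_a\ne0\}$ has at most $3\delta N$ elements.*

*Proof.* Choose $t$ so that the avalanche is alive at time $t$ with probability less than $\delta$. By (P1), the set $B=\{j:W_th_j\ne0\}$ has at most $\delta N$ elements whp.

The set $U$ is the union of the supports of the rows of $W_t$. A variable outside $B$ lies in an even number of clauses of each support. By locality, the supports of size at most $\sqrt N$ cover all but $o(N)$ elements of $U$.

If $|U|>3\delta N$, some union $U'$ of supports therefore has size between $2\delta N$ and $2\delta N+\sqrt N$. Every variable occurring exactly once in $U'$ belongs to $B$. Then (P2) gives $|B|\ge1.6\,\delta N$, a contradiction. ∎

*Proof of Theorem 1(b).* Define $U$ from $W_{1,1+t}$, so that it is independent of the clocks in $[0,1]$. Whp the instance is such that $|U|\le3\delta N$ with conditional probability at least $1/2$. If $\eta_1$ vanishes on $U$, then $\eta_{1+t}=0$.

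By (P2), in any subset of $U$ at least a quarter of the clauses own a variable that occurs nowhere else in that subset. Remove such clauses in rounds $U_1,U_2,\dots$, and let $i_a$ be the variable owned by $a$ when it is removed. Then $|U_k|\le(3/4)^{k-1}|U|$.

Require that, for each $a\in U_k$, the clock $(a,i_a)$ rings once in $(2^{-k},2^{1-k})$. Require also that no other ring occurs in $[0,1]$ at any variable of $U$. Each such ring satisfies $a$ without disturbing the clauses of $U$ treated before. Hence $\eta_1$ vanishes on $U$, whatever $\eta_0$ is. The probability of this event is
$$\prod_k(p2^{-k})^{|U_k|}\ \exp\Big(-p\sum_{i\text{ occurring in }U}|\partial i|\Big)\ \ge\ e^{-o_\delta(1)N},$$
where we used the uniform integrability of the degrees.

So, for small $\delta$, a solution is reached within time $1+t$ with probability at least $e^{-\zeta N/2}$ from every state. Flips occur at rate at most $M$, and (b) follows. ∎

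We now compare $\mathcal S_K$ with $\alpha_s$. In a rooted tree, give *height* $0$ to childless variables. A variable has height at most $k+1$ if each of its child clauses has a child of height at most $k$. The probability of infinite height is the largest root of $x=1-e^{-cx^{K-1}}$. By (1), it is positive exactly when $\alpha\ge\alpha_s$.

Root the tree at a clause $a$, and suppose that its $K$ variables have infinite height. Then $e_a$ is not a finite sum $\sum_{j\in X}h_j$. Indeed, $X$ would contain a variable of $a$, and each variable of infinite height in $X$ forces another one below it. Hence $W_te_a\neq0$ for all $t$. For $\alpha\ge\alpha_s$ such clauses have positive density, and Lemma 3 gives
$$[\alpha_s,\infty)\subset\mathcal S_K.\tag{3}$$

### D. A criterion for metastability

Call a clause *pendant* if all its variables have degree at most 4 and one of them has degree 1. The next lemma replaces monotonicity. The use of local noise to defeat cancellations is a familiar device for annihilating systems; see [16].

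**Lemma 4.** *Let $a$ be a pendant clause violated in $\eta_0$, and let $\mathcal B$ be a family of finite sets of clauses. Suppose that, with probability $q$, $W_se_a$ contains a member of $\mathcal B$ for some $s\le t$. Then, with probability at least $\kappa q$, $\eta_s$ contains at least half of a member of $\mathcal B$ for some $s\in[1,t+1]$. Here $\kappa=pe^{-4}$.*

*Proof.* Let $i\in a$ have degree 1. Condition on all clocks except those at the variables of $a$ during $[0,1]$. The latter have total rate at most 4. Consider two events: none of them rings, or only $(a,i)$ rings, once. Each has probability at least $\kappa$.

The two resulting states differ by $e_a$ at time 1, and so by $W_{1,s}e_a$ at time $s$. When the difference contains a set, one of the two states contains at least half of it. ∎

Given a set $G$ of clauses and a time interval $I$, let $X_I$ be the number of clauses of $G$ that are violated at some time in $I$.

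**Lemma 5.** *For all $L,\varepsilon>0$ there is $\delta>0$ such that whp the instance has the following properties, for all $\eta$, all $G$ and all intervals $I\subset[0,2L]$:*
$$P_\eta\big(|X_I-E_\eta X_I|\ge\varepsilon N\big)\le e^{-\delta N},\qquad\text{and}\qquad E_\eta X_I\le\varepsilon N\ \text{ if }|\eta|\le\delta N .$$

*Proof.* Call a clause exposed if a path from outside its ball of radius $R$ reaches it before time $2L$. For large $R$, the mean number of exposed clauses is at most $\varepsilon N/10$. The trajectory of any other clause can be computed inside its ball.

Discard the clauses whose ball of radius $3R$ contains more than $D$ clauses. For large $D$ there are at most $\varepsilon N/10$ of them. The rest split into boundedly many families with disjoint balls. Hoeffding's inequality applies within each family, both to the number of exposed clauses and to $X_I$ computed inside the balls. This proves the first bound.

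For the second, note that each clause of $\eta$ lies in the balls of at most $D$ retained clauses. ∎

**Lemma 6.** *Suppose there are $\varepsilon>0$ and $L\ge1$ such that whp the hypergraph has a set $G$ of at least $5\varepsilon N$ clauses for which every state $\eta$ satisfies*
$$E_\eta X_{[0,L]}\ge2\varepsilon N\quad\Longrightarrow\quad E_\eta X_{[1,2L]}\ge10\,\varepsilon N.\tag{4}$$
*Then the conclusion of Theorem 1(a) holds.*

*Proof.* Call $\eta$ *lively* if it satisfies the left side of (4). The initial state violates about half of $G$, so it is lively whp.

From a lively state, $EX_{[s,s+L]}\ge5\varepsilon N$ for $s=1$ or for $s=L$. By Lemma 5, $X_{[s,s+L]}\ge4\varepsilon N$ except with probability $e^{-\delta N}$. If $\eta_s$ is not lively, this event has conditional probability at most $1/2$. Hence $\eta_s$ is lively except with probability $2e^{-\delta N}$.

Suppose the number of violated clauses drops to $\delta N$ before time $s$. Then the second bound of Lemma 5 shows that $\eta_s$ is lively with conditional probability at most $1/2$. So such a drop has probability at most $4e^{-\delta N}$.

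Now iterate $e^{\delta N/2}$ times. Each round lasts at least one unit of time, and flips occur at rate at least 1. ∎

It remains to prove (4) for $\alpha\in\mathcal S_K$. On a given tree, call a finite state *transient* if, started from it, every clause is almost surely satisfied from some time on. By linearity, transient states form a vector space.

If $i$ and $j$ share a clause, $h_i+h_j$ can be reached from $h_i$ in one firing. So if $h_i$ is transient, so are $h_i+h_j$ and $h_j$. Thus either all the $h_i$ are transient, or none is. In the second case we call the tree *recurrent*. We distinguish two cases accordingly.

### E. Recurrent avalanches

Assume that $\mathcal T$ is recurrent with positive probability. Recurrent trees are infinite, since on a finite tree the state $0$ can be reached from any state by firing downwards.

If a clause is violated at arbitrarily large times, then almost surely each of its variables flips infinitely often. The same then holds for the adjacent clauses, and hence for all clauses.

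Infinite trees almost surely contain pendant clauses, and for these $e_a$ is one of the $h_i$. By mass transport there are $\beta,\gamma>0$ with the following property. Per variable, there is a density at least $3\beta$ of pendant clauses $a$ such that $W_se_a$ eventually visits every clause of an infinite tree with probability at least $2\gamma$.

Set $\varepsilon=\kappa\gamma\beta/100$ and take $R$ from (P3). Measure the distance between pendant clauses as the distance between chosen degree-one variables. Let $G$ be the set of pendant clauses $a$ of the giant component such that
$$P(b\in W_se_a\text{ for some }s\le t)\ge\gamma$$
for every pendant clause $b$ within distance $R$ of $a$. By locality and (P1), $|G|\ge\beta N$ whp once $t$ is large. Put $L=t+1$.

Start from a lively state. With probability at least $1/2$, at least $\varepsilon N$ clauses of $G$ are violated during $[0,L]$. By (P3), all but $\varepsilon N$ clauses of $G$ are then within distance $R$ of one of them.

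For each $b\in G$, apply Lemma 4 at the first time that a clause of $G$ within distance $R$ of $b$ is violated. Summing over $b$ gives
$$EX_{[1,2L]}\ge\tfrac12\kappa\gamma(\beta-\varepsilon)N\ge10\,\varepsilon N,$$
which is (4).

### F. Transient avalanches

Assume now that $\alpha\in\mathcal S_K$ and that $\mathcal T$ is almost surely not recurrent.

*Step 1: survival without return has positive probability.* On survival, some variable $x$ of depth 1 flips only finitely often, while the state inside $\mathcal T_x$ remains nonzero at all large times. So, with positive probability, $\mathcal T_x$ has the following property. A finite sequence of internal firings and of flips of $x$ from outside leads from $0$ to a state from which the process can survive without flipping $x$.

Hang such a tree below three clauses. The root has a single child clause $a_1$. This clause contains a variable $z$, which has exactly two child clauses $a_2,a_3$. The clause $a_3$ contains $x$. All other variables of these three clauses are childless.

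Initially exactly one of $a_1,a_2$ is violated. It can fire $z$, which toggles $a_3$ and again leaves exactly one of $a_1,a_2$ violated. So $a_3$ can be made to fire $x$ whenever the sequence requires. At the end, the three clauses are cleared through their childless variables. The root never flips. Thus
$$4\gamma:=P(\text{survival with no return})>0 .$$

*Step 2: a self-reproducing pattern.* A *fork* is the following pattern in a rooted tree.

- A variable has exactly one child clause, the *head*.
- All child variables of the head are childless except one, the *centre*.
- The centre has exactly three child clauses.
- In each of these, all child variables other than a designated one, the *tip*, are childless.

The head $a$ is pendant. Fix one tip $x$ and start from $e_a$. With probability at least $\kappa'=\kappa'(K)>0$, four firings within unit time produce the state made of the child clauses of $x$. Namely, $a$ fires the centre, two child clauses of the centre fire childless variables, and the third fires $x$. Fix an even integer $m\ge4/(\kappa\kappa'\gamma)$.

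Given integers $t_0,R,D$, we define fertility by induction. Every variable is 0-fertile. An *$n$-fork* is a fork whose three tips are $n$-fertile. A variable $x$ is *$(n+1)$-fertile* if two conditions hold.

- The first $R$ generations of $\mathcal T_x$ contain at most $D$ clauses.
- Given the tree, the following has probability at least $\gamma$. At some time $s\le t_0$, before any return and before leaving these generations, the avalanche of $\mathcal T_x$ violates the heads of $m$ $n$-forks that lie in these generations and have disjoint subtrees.

These properties are local and decreasing in $n$. We claim that $t_0,R,D$ can be chosen so that
$$P(o\text{ is }n\text{-fertile})\ge\gamma\quad\text{for all }n.\tag{5}$$

Choose $m'$ with $P(\mathrm{Bin}(m',\gamma^3)<m)\le\gamma$. Reveal the tree as the avalanche proceeds, and run trials one after another. A trial starts when a variable $y$ with an unexamined subtree flips for the first time. It succeeds if:

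- $y$ has exactly $m'$ child clauses, and a fork starts at the first child variable of each;
- in the next unit of time, each of these clauses rings once, at that variable;
- in that time there is no other ring of these clauses, of the $m'$ heads, or at $y$.

Each trial has the same positive conditional probability of success. A success leaves $m'$ heads violated, and the subtrees of their tips unexamined. These subtrees are independent copies of $\mathcal T$.

A surviving transient avalanche flips infinitely many variables, so some trial almost surely succeeds. Choose $t_0,R,D$ so that, with probability at least $3\gamma$, the first success occurs before any return and within the three limits. This choice does not involve $n$.

If (5) holds for $n$, then with probability at least $2\gamma$ this success also provides $m$ $n$-forks. The conditional probability of that event, given the tree, is therefore at least $\gamma$ with probability at least $\gamma$. This proves (5).

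*Step 3: growth.* Suppose the head of an $(n+k)$-fork is violated, in an otherwise arbitrary state, and fix one of its tips. We claim that the mean number of heads of $n$-forks below this tip that are violated during $[1,k(t_0+2)]$ is at least $2^k$, for $k\ge1$.

By Lemma 4, with probability at least $\kappa\kappa'\gamma$, there is a time in $[1,t_0+2]$ at which $m/2$ heads of $(n+k-1)$-forks with disjoint subtrees are violated below the tip. Apply the strong Markov property at the first such time and use induction. Since $\kappa\kappa'\gamma m/2\ge2$, the claim follows.

Fix $k$ such that $L=k(t_0+2)$ satisfies $2^k\ge320\,e^4(L+1)$. The *territory* of an $(n+k)$-fork is the part of the tree used in this induction, for all three tips. It consists of the fork, the first $R$ generations below its tips, and so on for $k$ stages.

A territory has at most $D'$ clauses, connected through variables of bounded degree. So each clause lies in at most $D''$ territories. Neither $D'$ nor $D''$ depends on $n$.

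*Step 4: verification of (4).* By (5), the density of $n$-forks is bounded below, uniformly in $n$. Take $\delta=1/(6D'D'')$ in (P2). Choose $\varepsilon$ so that $5\varepsilon$ is less than this lower bound and (P2) applies to sets of $D'\varepsilon N$ clauses. Put $\varepsilon_1=e^{-4}\varepsilon/(2L+2)$.

The densities decrease to a limit. So we can choose $n$ such that the $n$-forks that are not $(n+k)$-forks have density below $\varepsilon_1/2$. Let $G$ be the set of heads of $n$-forks in the instance. The $o(N)$ heads with a cycle in the relevant neighbourhood will not be used.

Start from a lively state. A violated pendant clause remains violated until the next integer time with probability at least $e^{-4}$. So at some integer time $s\le L$, the mean number of violated clauses of $G$ is at least $4\varepsilon_1N$. By Lemma 5, with probability at least $1/2$ we can select $\varepsilon_1N$ heads of $(n+k)$-forks that are violated at time $s$.

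By (P2), the union of their territories becomes a forest after discarding at most half of them. A centre belongs to at most four forks, so we can keep $\varepsilon_1N/8$ forks with distinct centres.

Root each tree of the forest and count branches as in [20]. At each centre, at least two of the three branches of its fork point away from the root. To every such branch that contains another centre, assign a highest centre in it. This assignment is injective. Hence at least $\varepsilon_1N/8$ of these branches contain no centre, and they are pairwise disjoint. Step 3 gives
$$EX_{[1,2L]}\ge\tfrac12\cdot2^k\cdot\varepsilon_1N/8\ge10\,\varepsilon N .$$
This proves (4), and completes the proof of Theorem 1(a).

### G. Openness and an explicit bound

Fix the constants of Section III.E or III.F at some $\alpha\in\mathcal S_K$. The verification of (4) then uses only (P2), (P3), and finitely many strict inequalities on the size of the giant and on frequencies of bounded neighbourhoods. All of these persist for $\alpha'$ near $\alpha$. The time is therefore exponential at $\alpha'$, and Theorem 1(b) forces $\alpha'\in\mathcal S_K$. So $\mathcal S_K$ is open.

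Finally, suppose a variable with $n$ child clauses flips for the first time. A given child clause fires a new variable if one of its $K-1$ downward clocks rings before the $n+1$ clocks at the parent variable. These events define a Galton–Watson process inside the avalanche, with mean offspring
$$E\Big[\frac{n(K-1)}{n+K}\Big],\qquad n\sim\text{Poisson}(c).$$
This mean increases with $c$ and $K$. For $c=2$ and $K=5$, the terms $n\le6$ already sum to more than $1.01$. Together with (3), this proves Theorem 1(c). ∎

## IV. The sharp threshold at large fixed $K$

By Theorem 1(c) we may assume $c\le2$. In Sections IV.A and IV.B, $o(1)$ refers to $K\to\infty$ and is uniform in $c$.

### A. An exact cluster decomposition

We cut the avalanche at the variables that flip exactly once. They play the role of the regeneration points of random walks on trees [21].

The *kernel* consists of $o$ and all variables $x$ such that every variable between $o$ and $x$, excluding $o$ and including $x$, flips at least twice. The *kernel clauses* are the child clauses of kernel variables. An *exit* is a child variable of a kernel clause that flips exactly once.

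The *history* $H$ records the tree of kernel clauses and the ordered list of their firings. Let $v$, $n$, $e$ and $f$ be the numbers of kernel variables, kernel clauses, exits and listed firings. Call $H$ *trivial* if the kernel is $\{o\}$ and there is no return.

**Proposition 7.** *For large $K$ and $c\le2$, there is a random variable $Y$ with $v-1,n,e,f\le Y$ and $EY^4\le K^{1/4}$. Moreover, $\pi:=P(H\text{ is nontrivial})\le2K^{-1/2}$.*

The proof is given in the Appendices. The difficulty is that $\mathcal T$ has unbounded degrees and contains arbitrarily dense finite regions.

Let $\rho=\rho(c)$ be the probability of no return. A given history occurs if and only if three things happen.

1. The kernel variables have the prescribed numbers of child clauses.
2. The process on the kernel clauses alone performs exactly the listed firings.
3. For each exit $x$, the avalanche of $\mathcal T_x$ started at the flip of $x$ has no return.

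Given the first event, the second has a probability that does not depend on $c$. Given the first two, the subtrees of the exits and their clocks are independent and unconditioned. Therefore
$$P_c(H)=w(H)\;c^{\,n}\exp(-cv)\;\rho(c)^{\,e},\tag{6}$$
with $w(H)$ independent of $c$. Given $H$, the avalanches below the exits are independent, each conditioned to have no return.

Successive exits thus form a Galton–Watson process, in which only the first generation has a different law. Its mean offspring is
$$\Lambda(c)=E[\,e\mid\text{no return}\,].$$
Each history is finite, and $e=0$ has positive probability. Hence $\alpha\in\mathcal S_K$ if and only if $\Lambda(c)>1$. If $\Lambda(c)<1$, the total number of flips and of clauses touched by the avalanche has a finite second moment.

### B. Uniqueness of the threshold

Put $u=(1-p)\rho$. The trivial histories with $n$ clauses have $n$ exits and total probability $e^{-c}(cu)^n/n!$. Summing over $n$ gives
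$$u=1+\frac{\ln(1-\pi)}{c},\qquad \Lambda=(1-p)(1-\pi)\,c+\frac\mu\rho,\tag{7}$$
where $\mu=E[e;\ H\text{ nontrivial, no return}]$. By Proposition 7 and the Cauchy–Schwarz inequality,
$$E[(1+Y)^2;\ H\text{ nontrivial}]=o(1).\tag{8}$$
Hence $\pi$, $\mu$ and $1-\rho$ are $o(1)$, and $\Lambda(c)=c+o(1)$.

Take $c,c'\in[1/2,2]$ and set $\Delta=|c-c'|+|\rho-\rho'|$, with primes referring to $c'$. From (6) and the inequality $|x-y|\le(x+y)|\ln x-\ln y|$,
$$|P_c(H)-P_{c'}(H)|\le2\Delta\,(n+v+e)\,\big(P_c(H)+P_{c'}(H)\big).$$
Summing over nontrivial histories and using (8) yields
$$|\pi-\pi'|+|\mu-\mu'|=o(1)\,\Delta .$$

The first identity in (7) now gives $|\rho-\rho'|=o(1)\Delta$, so $\Delta\le2|c-c'|$. The second then shows that $\Lambda(c)-c$ is Lipschitz on $[1/2,2]$ with constant $o(1)$.

Therefore, for each large fixed $K$, $\Lambda$ is continuous and strictly increasing on $[1/2,2]$, and less than 1 on $(0,1/2]$. It equals 1 at exactly one point $c_d=1+o(1)$. Setting $\alpha_d=c_d/K$ gives $\mathcal S_K=(\alpha_d,\infty)$, together with parts (b) and (c) of Theorem 2.

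### C. The linear resolution time

Fix $K$ and $\alpha<\alpha_d$. By Theorem 1(b), the instance is satisfiable whp. Then $\eta_0$ is a sum of vectors $h_j$. So every firing of the run is a firing of at least one of the $N$ avalanches $W_th_j$.

Explore each of these avalanches, revealing $\partial x$ when $x$ first flips. Its *size* is the number of flipped variables plus the number of revealed clauses. A *collision* occurs when the revealed clauses close a cycle. Let $S$ be the final size of the avalanche on $\mathcal T$, so that $ES^2<\infty$.

*Avalanches without collision.* After $v$ variables have been opened and $k$ clauses revealed, the next number of new clauses is $\mathrm{Bin}(M-k,K/(N-v))$. The probability that it equals $n$ is at most the Poisson($c$) probability times $\exp O\big((nv+k+n+1)/N\big)$. So a collision-free exploration of size at most $2\sqrt N$ is at most $C$ times more likely than on $\mathcal T$.

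We have $P(S\ge\sqrt N)=o(1/N)$, and all degrees are at most $\ln N$ whp. Hence whp no avalanche reaches size $\sqrt N$ without a collision. The collision-free avalanches of smaller size make, in mean, at most $CN\epsilon(t)$ flips after time $t$. Here $\epsilon(t)$ is the mean number of flips after time $t$ on $\mathcal T$, and $\epsilon(t)\to0$.

*Avalanches with a collision.* A step of the exploration at size $k$ causes a collision with probability $O(k/N)$. So the mean number of avalanches whose first collision occurs at a size between $s$ and $\sqrt N$ is at most $CE[S^2;S\ge s]$. The number of colliding avalanches, and their sizes at the first collision, are therefore bounded in probability.

After that collision, the exploration converges in law to one on a finite unicyclic hypergraph $U$, with independent copies of $\mathcal T$ attached at the unflipped variables. We show that this limiting process almost surely reaches $0$.

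First, $0$ can be reached from every finite state. Orient the hypergraph away from its cycle. Every clause has a child variable because $K\ge3$. All heights off the cycle are finite because $\alpha<\alpha_s$. Let each violated clause fire its child of least height. This procedure terminates.

Second, the laws of the state are tight in time. By linearity, the state in an attached tree $\mathcal T_x$ is a sum of avalanches of $\mathcal T_x$, started at some of the rings $(a,x)$ with $a\in U$. So the probability that a clause $b$ of $\mathcal T_x$ is violated at time $t$ is at most a constant times the mean time for which one such avalanche violates $b$. These mean times are almost surely summable over $b$.

By the first point, every nonzero state is visited finitely often. With tightness, this implies absorption. So the total number of flips of the colliding avalanches is bounded in probability.

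*Conclusion.* By (P1) and locality, the number of flips of the run before time $t$, divided by $N$, converges in probability to a constant $\tau_t$. The bounds above show that $\tau_t$ is bounded, and that later flips contribute a negligible multiple of $N$ as $t\to\infty$. Hence $T_{res}/N\to\tau_{res}:=\lim_t\tau_t$. This proves Theorem 2. ∎

## V. Conclusion and perspectives

On random XORSAT, the fate of a single avalanche on a tree decides whether RandomWalkSAT needs exponential time. For every $K\ge3$ this happens on a range of ratios where the solutions still form one cluster. For large fixed $K$, the transition is unique and separates a linear phase from an exponential one.

Several questions remain open.

- We have not computed $K_0$. For small $K$, we have not shown that $\mathcal S_K$ is an interval, nor that the subexponential phase is linear.
- At $\alpha=\alpha_d$ we only know that the time is subexponential.
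- The exact value of $\alpha_d(K)$ and the height of the barrier are not determined.
- For $K$-SAT, the set of violated clauses is not a Markov process and the dynamics is not linear. The arguments above do not apply to it.

## Appendix A: Occupation times

The Appendices prove Proposition 7. The *envelope* of a set of sources is the set of space-time points reached by paths from them. It ignores all cancellations. A ring is *active* if its clause is in the envelope just before it. Every firing of the avalanche is an active ring. An active ring at the root is again called a return.

The envelope grows with the tree, so we take $c=2$. Constants $C$ may depend on fixed exponents but not on $K$. We take $K$ large in terms of those exponents.

We repeatedly use the following **domination principle**. Given the envelope of one source, the clocks outside it are unconditioned, and a path that meets it stays in it. Complete these outside clocks with fresh ones, and repeat for the next source. This shows that the envelope of several sources, and its set of active rings, are contained in those of independent copies, one for each source.

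The product bound below adapts the recursion of Bhamidi, Nam, Nguyen and Sly [12]. Combining it with a second, linear, bound follows an idea of [13]. Here we wait only for the last return and not for extinction, which allows us to pass the survival threshold.

Consider a finite rooted tree and a variable $x$. Let $r_x$ be the probability that the envelope in $\mathcal T_x$, started from the child clauses of $x$, has no return.

Now feed $\mathcal T_x$ with *inputs*, each of which makes all child clauses of $x$ sources. Inputs occur at time 0 and then at rate $p$. Let $\tau_x$ be the least $t\ge0$ such that the inputs in $[0,t]$ cause no return after $t$. The envelope of the inputs in $[0,\tau_x]$ is called a *batch*. Note that $P(\tau_x=0)=r_x$. Put
$$s_x=pE\tau_x,\qquad\theta=\frac1{K-2},\qquad v_x=(1+s_x)\,r_x^{-2\theta}.$$
For a descending geodesic $x=x_0,\dots,x_n=y$, define
$$\Pi(x,y)=\prod_b\Big(50\prod_z v_z\Big).$$
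Here $b$ runs over the child clauses of $x_0,\dots,x_n$, and $z$ over the child variables of $b$ off the geodesic.

**Lemma 8.** *Let $K\ge6$. For envelopes in $\mathcal T_x$:*

*(i) $v_x\le1+4p\,\Pi(x,x)$.*

*(ii) A batch of $x$ occupies the child clauses of $y$ for a total mean time at most $p^n\Pi(x,y)$.*

*(iii) Started from all clauses at either end of the geodesic, the envelope has an active ring at the other end with probability at most $p^{n\vee1}\Pi(x,y)$.*

*(iv) Let $\beta_x=\sum_y p^{\,n+(n\vee1)}\Pi(x,y)^2$, where $n$ is the distance from $x$ to $y$. If $p\beta_x<1$, then $E\tau_x\le\beta_x/(1-p\beta_x)$.*

*Proof.* A batch can be explored sequentially. Explore the envelope of the first input, then those of the inputs that precede its last return, and so on. By the domination principle, the envelope of a Poisson stream of inputs is contained in a union of independent batches. Their busy periods, of length distributed as $\tau_x$, alternate with idle periods of mean $1/p$. Returns occur only in busy periods.

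Let $x$ have $d\ge1$ child clauses. For each child clause $b$ and each child variable $z$ of $b$, treat every ring $(b,z)$ as an input of $\mathcal T_z$. This gives independent alternating renewal processes. Call a time *free* if all of them are idle. The long-run fraction of free time is $\prod_z(1+s_z)^{-1}$.

In free time, rings of the $d$ clauses and inputs of $x$ occur at total rate $d+p$. Rings of $b$ that start a batch with no return occur at rate $\delta_b=p\sum_zr_z$.

Group these events into consecutive blocks of $d$. A block consists of exactly one such ring for each $b$ with probability
$$\frac{d!\prod_b\delta_b}{(d+p)^d}\ge\prod_b\frac{\delta_b}{\mathrm e}.$$
Let $\sigma$ be the end of the first block of this kind. At time $\sigma$ all child clauses are vacant, and no batch begun so far will return. Thus $\tau_x\le\sigma$. The batch of $x$ is contained in the child clauses during $[0,\sigma]$, together with the batches begun by time $\sigma$.

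Each block uses a mean free time of at most 1, and the whole system regenerates at $\sigma$. The renewal–reward theorem gives
$$E\sigma\le\prod_b\Big(\frac{\mathrm e}{\delta_b}\prod_z(1+s_z)\Big).\tag{9}$$
Batches of $z$ begin at long-run rate $p/(1+s_z)$. So if each carries a reward of mean $\Gamma$, those begun by time $\sigma$ carry a total mean reward
$$E\sigma\cdot\frac{p\,\Gamma}{1+s_z}.\tag{10}$$

The inequality of arithmetic and geometric means gives $\delta_b\ge\frac13\prod_zr_z^\theta$, even when one child $z$ is omitted from the product. Now (ii) follows by induction on $n$. For $n=0$ the occupation is at most $d\,E\sigma\le2^dE\sigma$. For $n\ge1$, the factor $1+s_{x_1}$ cancels between (9) and (10).

We also have $r_x\ge\prod_b\delta_b$. With (9), this shows that $r_x^{-1}$ and $r_x^{-2\theta}E\tau_x$ are both at most $\Pi=\Pi(x,x)$. Hence $v_x\le\Pi^{2\theta}+p\Pi\le1+4p\Pi$, which is (i).

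For (iii) with $n\ge1$, root $\mathcal T_x$ at the starting end. This does not change $\Pi$. The first active ring at the far end comes from the last clause of the geodesic, so we may delete the other clauses at that end. By (ii), this last clause is occupied for a mean time at most $p^{n-1}\Pi(x,y)$. It rings the end at rate $p$. The case $n=0$ follows directly from (ii).

Finally, let $\lambda$ be the time of the last return caused by a single input, with $\lambda=0$ if there is none. If $\lambda>t$, some clause occupied at time $t$ later causes a return. Integrating over $t$ and using (ii) and (iii) gives $E\lambda\le\beta_x$. By domination, $\tau_x$ is at most the busy period of a queue with arrival rate $p$ and service time $\lambda$. This gives (iv). ∎

**Lemma 9.** *For each $q\ge2$ and large $K$, on $\mathcal T$ truncated at any depth,*
$$E\sum_{|y|=n}\Pi(o,y)^q\le C^{n+1}K^n.\tag{11}$$

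*Proof.* We prove by induction on the truncation depth that $Ev_o^q\le1+p$. At depth zero, $v_o=1$.

Assume the bound for all smaller depths. Then the factor of each clause in $\Pi$ has $q$-th moment at most $C_1=50^q\mathrm e$. Each variable of a geodesic has a Poisson(2) number of further child clauses. So the left side of (11) is at most $(2KC_1)^n\exp(2C_1(n+1))$, which proves (11) at the current depth.

It follows that $E\beta_o\le Cp$ and, by Lemma 8(iii), that $E(1-r_o)\le Cp$. By Lemma 8(iv),
$$K(v_o-1)=K(r_o^{-2\theta}-1)+r_o^{-2\theta}E[\tau_o\mid\mathcal T]$$
tends to $0$ in probability as $K\to\infty$, uniformly in the depth.

By Lemma 8(i), this quantity is at most $4\Pi(o,o)$, which is bounded in $L^q$. Hence $E(v_o-1)=o(p)$ and $E(v_o-1)^q\le Cp^q$. So $Ev_o^q=1+o(p)\le1+p$, once $K$ exceeds a bound depending only on $q$. ∎

On the infinite tree, define $\Pi$ as the lower limit over truncations. Then (11) holds by Fatou's lemma. The bounds (ii), for a single input, and (iii) hold by monotone convergence.

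## Appendix B: Moments of the number of rings

Let $Z_n$ be the number of active rings of the child clauses of variables of depth at most $n$. Let $E_x$ denote expectation given the tree, for the envelope started from $\partial x$.

**Lemma 10.** *For all $m,q\ge1$, all $\epsilon>0$ and large $K$,*
$$E\Big[\big(\max_{|x|\le n}E_xZ_n^m\big)^q\Big]\le K^{\epsilon(n+1)}\qquad(n\ge0).$$

*Proof.* *First moments.* Let $\mathcal T^r$ be the tree truncated at depth $r\ge1$, and let $Z$ be the total number of active rings when paths are confined to it. Put
$$F_r=1+\max_xE_xZ,\qquad\Pi_r=\max_{|y|=r}\Pi(o,y).$$

The mean number of active rings of a clause equals its mean occupation time. Let $\chi(x)$ be the mean occupation time, starting from $\partial x$, of the clauses within distance $2r$ of $x$.

The number of variables of depth $n$ has $L^q$ norm at most $(CK)^n$. So Lemma 8(ii), (11) and Hölder's inequality give $\|\chi(o)\|_q\le C^r$. By mass transport,
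$$E\sum_{|x|\le r}\chi(x)^q=E\big[\#\{x:|x|\le r\}\;\chi(o)^q\big]\le(CK)^r .$$
Since $q$ can be taken arbitrarily large, for any fixed $q$ and $\epsilon'>0$ we obtain
$$\|F_r\|_q,\ \|\Pi_r\|_q\le K^{\epsilon'r}.\tag{12}$$

*Higher moments.* We use a tree-graph bound in the manner of [22]. Let $f_m=\max_i\sum_{a\in\partial i}E_aZ^m$, where $E_a$ starts from the single clause $a$.

For an $m$-tuple of rings reached from $a$, consider the last active ring $(b,i)$ from which all of them are reached; a ring reaches itself. Each entry of the tuple either equals this ring or is reached from a clause of $\partial i\setminus\{b\}$. No single such clause reaches all $m$ entries. By the Markov property and domination,
$$f_m\le Cf_1\max\prod_jf_{m_j},$$
where the maximum is over families, possibly empty, with $m_j<m$ and $\sum_jm_j\le m$.

Degrees are at most $F_r$, so $f_1\le F_r^2$. Induction gives $f_m\le CF_r^{4m-2}$, and hence $E_xZ^m\le CF_r^{4m}$.

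*Removing the truncation.* Let $R\ge n+1$ be the least $r$ such that all rings counted by $Z_n$ are active in $\mathcal T^r$. If $R>r\ge n+2$, some path leaves $\mathcal T^r$ through a variable of depth $r$ and later rings its ancestor of depth $n+1$. By Lemma 8(iii),
$$P_x(R>r)\le F_r\,\Pi_r\,p^{\,r-n-1}.$$
The Cauchy–Schwarz inequality gives
$$E_xZ_n^m\le C\sum_{r\ge n+1}F_r^{4m}\,P_x(R\ge r)^{1/2}.$$
Take $L^q$ norms and apply (12) with $\epsilon'$ small enough. ∎

## Appendix C: The depth of the kernel

Define the kernel $\mathcal K$ of the envelope from $\partial o$ as in Section IV.A, with active rings in place of flips. It contains the kernel of the avalanche.

**Lemma 11.** *For large $K$ and all $n\ge1$, $\mathcal K$ reaches depth $n$ with probability at most $K^{-n/2}$.*

*Proof.* Plant a geodesic $x_0=o,\dots,x_n$, called the spine, and attach independent Poisson trees to all its variables and to the other variables of its clauses. By a first moment bound, it suffices to show that
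$$P(x_1,\dots,x_n\text{ each carry at least two active rings})\le3K^{-1.6n}.\tag{13}$$

*Good levels.* For an integer interval $J\subset[0,n]$, let $\mathcal T_J$ be the part of the tree around $\{x_k:k\in J\}$, cut off by deleting the spine clauses just outside $J$. Disjoint intervals give independent trees.

Let $O$ count the active rings of clauses containing a spine variable, and set $m=2200$. Call $J$ *bad* if one of the following holds:

- $E_{x_k}O^m>K^{|J|}$ for some $k\in J$, with paths confined to $\mathcal T_J$;
- $\Pi(x_k,x_l)>K^{|J|/100}$ for some $k<l$ in $J$, with $\Pi$ computed in $\mathcal T_{[k,l]}$.

The law of $\mathcal T_J$ is that of $\mathcal T$ biased by the size of one generation, and this density is bounded in $L^2$. So (11), Lemma 10 and Markov's inequality give $P(J\text{ is bad})\le K^{-1000|J|}$.

Call a level *good* if it lies in no bad interval. If more than $n/100$ levels are not good, there are disjoint bad intervals of total length at least $n/300$. There are at most $3^{n+1}$ families of disjoint intervals, so this has probability at most $K^{-2n}$. By Lemma 10, the event $E_oZ_n^6>K^{n/100}$ also has probability at most $K^{-2n}$. Fix a tree for which neither event occurs.

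*Rings issued from a good level.* Start from $\partial x_k$ with $k$ good, and let $X$ be the number of active rings at spine variables. We claim that
$$E\binom Xr\le K^{-0.9r}\qquad(1\le r\le6).\tag{14}$$
Split according to the smallest interval $J\ni k$ such that the envelope stays in $\mathcal T_J$.

Suppose first that $|J|\le100$. Each ring counted by $O$ is at a spine variable with conditional probability at most $2p$. Distinguishing whether $O$ exceeds $t=K^{0.05}$, the contribution of $J$ is at most
$$(2pt)^r+K^{100}t^{6-m}\le2^rK^{-0.95r}+K^{-7}.$$

Suppose next that $|J|>100$. Then some path rings a spine variable at distance at least $(|J|-3)/2$ from $x_k$. Decompose it at its last earlier passage through $x_k$, and apply Lemma 8(iii). The probability is at most
$$(1+K^{|J|/m})\,K^{|J|/100}\,p^{(|J|-3)/2}.$$
By the Cauchy–Schwarz inequality, the contribution of $J$ is at most $K^{-|J|/5}$. Summing over $J$ proves (14).

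*A branching bound.* Stop paths at the rings of good spine variables, and regard each such ring as a new source. By domination, these rings are contained in a branching process rooted at the initial source. The children of a ring lie at its own level or at an adjacent good level, and their number obeys (14).

On the event in (13), take a minimal rooted subtree of this process with two rings at each good level in $[1,n]$. Each node has at most six children. Indeed, the good levels occupied by a child and its descendants form an interval. So it suffices to keep two children that reach the highest levels, two that reach the lowest, and two that reach the level of the node.

This subtree contains a rooted subtree with exactly $n'=\lceil1.9n\rceil$ non-root nodes. There are at most $4^{n'}$ shapes. If level 0 is good, (14) shows that each shape occurs at most $K^{-0.9n'}$ times in mean.

If level 0 is not good, then $n\ge100$. We then use $E_oZ_n^6\le K^{n/100}$ at the root, which costs a further factor of at most $K^{5.4+n/100}\le K^{0.07n}$. In both cases the total is at most $K^{-1.6n}$. This proves (13). ∎

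*Proof of Proposition 7.* Let $Y$ be the number of active rings of the child clauses of $\mathcal K$. Each kernel clause has an active ring. Each exit and each non-root kernel variable is first flipped by a kernel clause. So $v-1,n,e,f\le Y$.

If $\mathcal K$ has depth $k$, then $Y\le Z_k$. Lemmas 10 and 11, with $\epsilon$ small, give
$$EY^4\le\sum_{k\ge0}(EZ_k^8)^{1/2}K^{-k/4}\le K^{1/4}.$$

A nontrivial history requires either $\mathcal K\ne\{o\}$ or a return. These events have probabilities at most $K^{-1/2}$ and $Cp$, by Lemma 11 and Lemma 8(iii) respectively. ∎
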